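# Matrix-Vector Complexity of Spectral Norm Fit on the Nuclear Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model application of the Juditsky–Nemirovski method for variational inequalities with Linear Minimization Oracles is to minimize the spectral norm of $\mathcal Av-b$ over the unit nuclear norm ball in $\mathbf R^{n\times n}$. We study how many products of $b$ with vectors a randomized algorithm needs to solve this problem within accuracy $\epsilon$. We assume that $\mathcal A$ is known and nonexpansive in the Frobenius norm, and that $b$ has spectral norm at most 2.

For arbitrary such $\mathcal A$, small $\epsilon$, and $n$ above a fixed power of $1/\epsilon$, the answer is $\epsilon^{-5/2}\ln n$ within absolute constant factors. The Juditsky–Nemirovski scheme with a Lanczos oracle attains it. When $\mathcal Av$ is a sum of $k$ terms $A_ivB_i^T$, we prove a lower bound of order $\min\{n,\epsilon^{-3/2}\min[\sqrt k,\epsilon^{-1},(n\epsilon)^{1/3}]\}$. A multilevel Mirror Prox algorithm matches it, up to logarithmic factors, when $n\ge\epsilon^{-4}$ or $k\le(n\epsilon)^{2/3}$ (if the bound is $n$, one simply reads $b$). In particular, on the test family of Juditsky and Nemirovski, where $k=2$, the optimal exponent in large dimension is $3/2$.

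## 1 Introduction

A Linear Minimization Oracle (LMO) for the nuclear norm ball is attractive because it reduces to matrix-vector products and avoids a full singular value decomposition. Juditsky and Nemirovski [JN] showed how to solve monotone variational inequalities with such an oracle. They applied their technique to "matrix completion with spectral norm fit,"
$$
\mathrm{Opt}=\min\{\|\mathcal Av-b\|:\ v\in\mathbf R^{n\times n},\ \|v\|_{\rm nuc}\le1\},\tag{1}
$$
where $\|\cdot\|$ is the spectral norm and $\mathcal A$ is nonexpansive in the Frobenius norm. Their scheme makes $O(\epsilon^{-2})$ oracle calls. For bounded $b$, the Lanczos method answers a call with $O(\epsilon^{-1/2}\ln n)$ products, giving a total of $O(\epsilon^{-5/2}\ln n)$. Lower bounds on the two factors say nothing about this total, since an algorithm may share work between calls, or may not use an LMO at all. Our goal is to find out how far the total can be reduced.

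For general $\mathcal A$, small $\epsilon$ and $n\ge\epsilon^{-O(1)}$, it can be reduced by at most an absolute constant factor. For the mappings
$$
\mathcal Av=\sum_{i=1}^kA_ivB_i^T\tag{2}
$$
used in the experiments of [JN], we show that the optimal number of products lies, up to logarithmic factors, between
$$
\min\Big\{n,\ \frac{\min[\sqrt k,\ \epsilon^{-1},\ (n\epsilon)^{1/3}]}{\epsilon^{3/2}}\Big\}
\quad\text{and}\quad
\min\Big\{n,\ \frac{\min[\sqrt k,\ \epsilon^{-1},\ n^{1/4}]}{\epsilon^{3/2}}\Big\}.
$$
Thus the exponent $5/2$ is unavoidable when $k\ge\epsilon^{-2}$ and $n\ge\epsilon^{-4}$. It can be lowered as soon as either inequality fails by a power of $\epsilon$. The two bounds coincide when $n\ge\epsilon^{-4}$, or $k\le(n\epsilon)^{2/3}$, or $n\le\epsilon^{-3/2}$; in the remaining range we leave a gap. For all $k$ and all $n\ge1/\epsilon$ we also find, up to logarithmic factors, the worst-case rank needed by an $\epsilon$-solution.

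Lower bounds on the number of LMO calls go back to [J, L]; see [GS] for saddle point problems. They do not account for the work inside the oracle. Randomized methods for eigenvalue optimization based on the matrix exponential or its relatives [BBN, AL, CDST] need $\epsilon^{-5/2}$ products up to logarithmic factors, as does the scheme of [JN]. Sharp or nearly sharp bounds on the number of products are known for principal subspaces [SER], regression and linear systems [BHSW, DEM], low-rank approximation [Z+], and games with vector strategies [KOS]. We are not aware of such bounds for (1).

Our bound containing $\ln n$ is a short reduction to [SER]. The bound in terms of $k$ and $n$ needs a different argument, since in moderate dimension a solution to (1) has no room to encode a hidden subspace. We make it encode a small block of the inverse of a large Wishart matrix. That an adaptively queried Wishart matrix leaves a Wishart Schur complement was used in [BHSW] for the smallest eigenvalue and in [C+] for the trace of the inverse.

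Our algorithm is a version of Mirror Prox [N]. It borrows regularization toward an anchor from [CJST, AM], nested reference points from [ZXG], and the deflated Gaussian sketch from Hutch++ [MMMW]. That sketch has been applied to dyadic differences in dynamic trace estimation [WZZ], and to matrix factors in interior point methods [SZ]. What we add is a proximal term at every dyadic time scale, weighted so that it absorbs the error of the sketch at that scale.

The paper is organized as follows. Section 2 fixes the model and collects known facts. Section 3 constructs the hard instances, and Section 4 states the main results. Section 5 presents the algorithm. Section 6 specializes the results to the test problems of [JN] and to entrywise sampling. Longer proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and set
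$$
\mathcal H(M)=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.
$$
The symbols $O(1)$, $c$, $c'$, $C$ denote positive absolute constants, which we do not optimize. Unless stated otherwise, $\widetilde O(f)$ is a quantity bounded by $O(1)f\ln^{O(1)}(2n/\epsilon)$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

**The problem class and its complexity.** Let $\mathcal P(n,k)$ be the class of problems (1) with $\mathcal A$ of the form (2) and
$$
\|\mathcal Av\|_{\rm Fro}\le\|v\|_{\rm Fro}\ \ \forall v,\qquad\|b\|\le2.
$$
Every linear mapping has the form (2) with $k=n^2$. Smaller and rectangular matrices are padded with zeros. An *$\epsilon$-solution* is a feasible $v$ with $\|\mathcal Av-b\|\le\mathrm{Opt}+\epsilon$.

An algorithm knows $\mathcal A$ and computes in exact arithmetic. It learns about $b$ only by requesting *products* $bu$ or $b^Tu$ for adaptively chosen vectors $u$. We let $\mathrm{Compl}(n,k,\epsilon)$ be the least $q$ for which some randomized algorithm makes at most $q$ requests and returns an $\epsilon$-solution with probability at least $3/4$ on every instance from $\mathcal P(n,k)$. All other computation is free, which only strengthens the lower bounds. The remaining work of our algorithm is described in Sections 5.3 and 6.

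**Gaussian and Wishart matrices.** Let $G$ be an $a\times(a+d)$ Gaussian matrix, with $d\ge6$. We call $W=GG^T$ a *$d$-Wishart matrix of size $a$*. The following facts are standard.

* **(W1)** [DS] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt a+t$ of $\sqrt{a+d}$.
* **(W2)** [HMT, Proposition 10.4] For $a\ge2$ and $t\ge1$, with probability at least $1-t^{-d}$ we have $\sigma_{\min}(G)\ge(d+1)/(te\sqrt{a+d})$.
* **(W3)** [M, Section 3.2] The entry $W_{11}$ is $\chi^2_{a+d}$. Its Schur complement is $d$-Wishart of size $a-1$ and is independent of the first column of $W$. If $F$ has $r$ orthonormal columns, then $(F^TW^{-1}F)^{-1}$ is $d$-Wishart of size $r$.
* **(W4)** [vR] For fixed $x,y$, the variable $(d-1)x^TW^{-1}y$ has mean $x^Ty$ and variance
$$
\frac{(d+1)(x^Ty)^2+(d-1)\|x\|^2\|y\|^2}{d(d-3)}.
$$

**The Lanczos method** [KW]. Run $q$ steps from a random start on a positive semidefinite matrix of size $n\ge2$. The resulting Rayleigh quotient approximates the largest eigenvalue with expected relative error at most $O(1)(\ln n/q)^2$. If $q\ge O(1)\alpha^{-1/2}\ln(n/\eta)$, the relative error exceeds $\alpha$ with probability at most $\eta$.

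## 3 Hard Instances

### 3.1 Outline

A mapping (2) can rearrange a tall matrix with $p$ columns into a matrix with $kp$ columns. In this way a feasible $v$ can produce any block of size about $r=\sqrt k/\epsilon$ and spectral norm about $\epsilon$. We choose $b$ so that, in every $\epsilon$-solution, this block must approximate a block of the inverse of a Wishart matrix of size $m\approx r/\sqrt\epsilon$. We first show that far fewer than $m$ products reveal almost nothing about such a block.

### 3.2 What products reveal about an inverse

**Lemma 1.** *Let $2\le r\le d\le m$ and $d\ge6$. Let $W$ be $d$-Wishart of size $m$, let $F$ be a fixed $m\times r$ matrix with orthonormal columns, and set $Z=(d-1)F^TW^{-1}F$. Let $\mathcal F$ be generated by the random seed of an algorithm and by the answers to $q\le m/2$ adaptive products with $W$. Then*
$$
\mathbf E\big\|\mathbf E[Z\mid\mathcal F]-I\big\|_{\rm Fro}^2\le O(1)\,rq/m.
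$$

**Proof.** Enlarging $\mathcal F$ can only increase the left-hand side, so we may assume that the queries are orthonormal. Let $\mathcal F_t$ be the history after $t$ queries. We claim that
$$
Z=D_t+(d-1)C_t^TW_t^{-1}C_t,\tag{3}
$$
where:

* $D_t\succeq0$ and $C_t$ are $\mathcal F_t$-measurable;
* given $\mathcal F_t$, the matrix $W_t$ is $d$-Wishart of size $m-t$;
* given $\mathcal F_t$, the next product with $W$ is equivalent to one product with $W_t$.

For $t=0$ take $D_0=0$, $C_0=F$ and $W_0=W$. For the inductive step, rotate the next query to the first basis vector and write
$$
W_t=\begin{bmatrix}\alpha&y^T\\y&W_{t+1}+yy^T/\alpha\end{bmatrix},\qquad C_t=\begin{bmatrix}x^T\\C'\end{bmatrix}.
$$
The answer is $(\alpha,y)$. Block inversion gives (3) with
$$
D_{t+1}=D_t+(d-1)xx^T/\alpha,\qquad C_{t+1}=C'-yx^T/\alpha,
$$
and (W3) gives the conditional law of $W_{t+1}$. This proves the claim.

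Set $H_t=C_t^TC_t$. By (3) and (W4), $\mathbf E[Z\mid\mathcal F_t]=D_t+H_t$. Hence
$$
\mathbf E\|x\|^2\le\mathbf E\|H_t\|\le\mathbf E\|Z\|\le O(1),
$$
where the last inequality follows from (W2), (W3) and $r\le d$. Also, $\mathbf E[1/\alpha\mid\mathcal F_t]=1/(m-t+d-2)\le2/m$. Summing over $t$ and using $\mathbf EZ=I$, we get
$$
\mathbf E\,\mathrm{Tr}\,D_q\le O(1)\,dq/m,\qquad\mathbf E\,\mathrm{Tr}\,H_q=r-\mathbf E\,\mathrm{Tr}\,D_q.\tag{4}
$$
By (W4), the conditional variances of the entries of $Z$ given $\mathcal F_t$ sum to $\phi(H_t)$, where
$$
\phi(H)=\frac{(d+1)\|H\|_{\rm Fro}^2+(d-1)(\mathrm{Tr}\,H)^2}{d(d-3)}\ \ge\ \Big(\frac{\mathrm{Tr}\,H}r\Big)^2\phi(I).
$$
Note that $\phi(I)\le4r^2/d$. The law of total variance, Jensen's inequality and (4) now give
$$
\mathbf E\|\mathbf E[Z\mid\mathcal F_q]-I\|_{\rm Fro}^2=\phi(I)-\mathbf E\phi(H_q)\le\frac{2\phi(I)}r\,\mathbf E\,\mathrm{Tr}\,D_q\le O(1)\frac{rq}m.\qquad\square
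$$

### 3.3 The construction

**Proposition 1.** *There are absolute constants $c,c'\in(0,1)$ such that, for every integer $K\in[1,k]$ with*
$$
\sqrt K\le c\min\{\epsilon^{-1},\ (n\epsilon)^{1/3},\ n\epsilon^{3/2}\},\tag{5}
$$
*one has $\mathrm{Compl}(n,k,\epsilon)\ge c'\sqrt K\,\epsilon^{-3/2}$.*

**Proof. 1⁰. Sizes.** We fix a large absolute integer constant $L$, and then choose $c$ small in terms of $L$. Set
$$
s=L\epsilon,\qquad p=\Big\lfloor\frac1{2s\sqrt K}\Big\rfloor,\qquad r_2=Kp,\qquad r_1=Lr_2,\qquad r=r_1+r_2,
$$
$$
d=L^2r_2,\qquad m=\Big\lfloor\frac d{\sqrt{1200s}}\Big\rfloor,\qquad\rho_1=\sqrt{r_1/d}=L^{-1/2},\qquad\rho_2=\sqrt{r_2/d}=L^{-1}.
$$
For small $c$, condition (5) ensures that
$$
p\ge1,\qquad s^2\le\epsilon,\qquad r\le d\le m,\qquad Kr_1\le n,\qquad m+r\le n.
$$
Moreover, $m$ is of order $\sqrt K\epsilon^{-3/2}$, and $r_2\ge1/(4Lc)$ is as large as we wish.

**2⁰. The instance.** Take $W,F,Z$ as in Lemma 1, and partition $Z$ into blocks $Z_{ij}$ of sizes $r_i\times r_j$. Set
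$$
\overline W=\frac W{20m},\qquad\beta^2=\frac{s(d-1)}{20m},\qquad\Lambda=\mathrm{Diag}\{(1+5\rho_1)I_{r_1},(1+5\rho_2)I_{r_2}\},
$$
so that $\beta^2F^T\overline W^{-1}F=sZ$.

Given $v$, write its leading $Kr_1\times p$ submatrix as a column of $K$ blocks $v_1,\dots,v_K$, each of size $r_1\times p$. Let $M(v)=[v_1,\dots,v_K]\in\mathbf R^{r_1\times r_2}$. On $\mathbf R^m\times\mathbf R^{r_1}\times\mathbf R^{r_2}$ define
$$
b=I-\begin{bmatrix}\overline W&\beta F\\\beta F^T&s\Lambda\end{bmatrix},\qquad
\mathcal Av=\begin{bmatrix}0&0&0\\0&0&M(v)\\0&0&0\end{bmatrix}.
$$
The mapping $\mathcal A$ is deterministic, nonexpansive, and of the form (2) with $K$ terms. A product with $b$ is computable from one product with $W$.

**3⁰. A typical event.** By (W4),
$$
\sigma^2:=\mathbf E\|Z_{12}\|_{\rm Fro}^2=\frac{(d-1)r_1r_2}{d(d-3)}\ge\frac{r_2}L.
$$
We claim that with probability at least $0.99$,
$$
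\begin{aligned}
&(a)\quad sI\preceq\overline W\preceq\tfrac12I,\\
&(b)\quad\|Z_{ii}-I\|\le5\rho_i\ \ (i=1,2),\qquad\|Z-I\|\le8\rho_1\le1,\\
&(c)\quad\|Z_{12}\|_{\rm Fro}\ge0.95\,\sigma.
\end{aligned}\tag{6}
$$
Part (a) follows from (W1) with $t=\sqrt m/2$ and (W2) with $t=2$. For (b), note that $(d-1)Z_{ii}^{-1}$ and $(d-1)Z^{-1}$ are $d$-Wishart by (W3), and apply (W1) with $t$ equal to the square root of the size.

For (c), write $(d-1)Z^{-1}=YY^T$ with Gaussian $Y=[Y_1;Y_2]$. The $(1,2)$ block of the identity $Z^{-1}Z=I$ gives
$$
Z_{12}=-(Y_1Y_1^T)^{-1/2}\,G\,Z_{22},\qquad G=(Y_1Y_1^T)^{-1/2}Y_1Y_2^T,
$$
and $G$ is an $r_1\times r_2$ Gaussian matrix. Since $\|Y_1\|^2\le d/\lambda_{\min}(Z)$, we obtain $\|Z_{12}\|_{\rm Fro}\ge\lambda_{\min}(Z)^{3/2}\|G\|_{\rm Fro}/\sqrt d$. Part (c) follows from (b) and the law of large numbers.

From now on assume (6). In particular $\|b\|\le2$, so the instance belongs to $\mathcal P(n,k)$.

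**4⁰. The optimal value.** Write $b-\mathcal Av=I-N$, and let $N_s,N_a$ be the symmetric and skew-symmetric parts of $N$. Then
$$
N_s=\begin{bmatrix}\overline W&\beta F\\\beta F^T&s\Lambda+\frac12\mathcal H(M(v))\end{bmatrix},\qquad\|N_a\|=\tfrac12\|M(v)\|.
$$
Choose $v$ supported on the leading $Kr_1\times p$ submatrix, with $M(v)=2sZ_{12}$. It is feasible, because
$$
\|v\|_{\rm nuc}\le\sqrt p\,\|M(v)\|_{\rm Fro}\le2s\sqrt{pr_2}\le1.
$$
The Schur complement of $\overline W$ in $N_s$ is $s(\Lambda-\mathrm{Diag}\{Z_{11},Z_{22}\})\succeq0$. Also $\|N_s\|\le\frac12+\beta+3s\le1$. Thus $0\preceq N_s\preceq I$, and for every unit vector $x$,
$$
\|(I-N)x\|^2\le1-2x^TN_sx+2\|N_sx\|^2+2\|N_ax\|^2\le1+2s^2.
$$
Hence $\mathrm{Opt}\le1+s^2\le1+\epsilon$.

**5⁰. Every $\epsilon$-solution estimates $Z_{12}$.** Let $v$ be an $\epsilon$-solution, and put $M=M(v)/(2s)$. Then $N_s+2\epsilon I\succeq0$. By (6.a), $\overline W+2\epsilon I\preceq(1+2/L)\overline W$. Taking the Schur complement, we get
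$$
s\Lambda+s\mathcal H(M)+2\epsilon I\succeq(1+2/L)^{-1}sZ.
$$
Since $\|Z\|\le2$, it follows that
$$
\Lambda-Z+\mathcal H(M)+\tfrac6LI\succeq0.
$$
The diagonal blocks of this matrix have norms at most $10\rho_i+6/L\le16\rho_i$. Its off-diagonal block $M-Z_{12}$ therefore has norm at most $16\sqrt{\rho_1\rho_2}=16L^{-3/4}$. For large $L$,
$$
\|M-Z_{12}\|_{\rm Fro}\le16L^{-3/4}\sqrt{r_2}\le16L^{-1/4}\sigma\le0.02\,\sigma.
$$
With $\widehat M=M/\|M\|_{\rm Fro}$, this and (6.c) give
$$
\langle\widehat M,Z_{12}\rangle\ge\|Z_{12}\|_{\rm Fro}-2\|M-Z_{12}\|_{\rm Fro}\ge0.9\,\sigma.\tag{7}
$$

**6⁰. Conclusion.** Suppose that an algorithm solves $\mathcal P(n,k)$ with $q\le m/2$ products. Form $\widehat M$ from its output, with $\widehat M=0$ if $M=0$. Then (7) holds with probability at least $0.74$. Applying the Cauchy–Schwarz inequality on the complementary event, we obtain
$$
\mathbf E\langle\widehat M,Z_{12}\rangle\ge(0.74\cdot0.9-\sqrt{0.26})\,\sigma\ge0.15\,\sigma.
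$$
On the other hand, $\widehat M$ is $\mathcal F$-measurable, so Lemma 1 bounds the same expectation by $O(1)\sqrt{rq/m}$. Since $\sigma^2/r\ge1/(2L^2)$, we conclude that $q\ge m/O(1)$. $\square$

## 4 Main result

Set
$$
\kappa(\epsilon)=\min\{\sqrt k,\ \epsilon^{-1},\ (n\epsilon)^{1/3}\},\qquad\overline\kappa(\epsilon)=\min\{\sqrt k,\ \epsilon^{-1},\ n^{1/4}\}.
$$

**Theorem 1.** *For all $n,k\ge1$ and $\epsilon\in(0,1/2]$,*
$$
c\min\{n,\ \kappa(\epsilon)\epsilon^{-3/2}\}\ \le\ \mathrm{Compl}(n,k,\epsilon)\ \le\ \min\{n,\ \widetilde O(\overline\kappa(\epsilon)\epsilon^{-3/2})\}.
$$

In the unrestricted large-scale case we can also identify the logarithmic factor.

**Theorem 2.** *There is an absolute constant $C$ such that, for $\epsilon\le1/400$ and $k\ge n\ge\epsilon^{-C}$,*
$$
c\,\epsilon^{-5/2}\ln n\ \le\ \mathrm{Compl}(n,k,\epsilon)\ \le\ O(1)\,\epsilon^{-5/2}\ln n.
$$
*The upper bound is attained by the basic scheme of* [JN] *with the LMO implemented by the Lanczos method.*

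The next result explains the quantity $\kappa$.

**Theorem 3.** *Let $\epsilon\le1/2$ and $n\ge1/\epsilon$. Every problem in $\mathcal P(n,k)$ has an $\epsilon$-solution of rank $\widetilde O(\kappa(\epsilon)/\epsilon)$, and the algorithm of Section 5 finds one with probability at least $3/4$. For some problem in $\mathcal P(n,k)$, every $\epsilon$-solution has rank at least $\kappa(\epsilon)/(24\epsilon)$.*

In particular, a method that outputs a linear combination of rank-one LMO answers needs at least $\kappa(\epsilon)/(24\epsilon)$ calls in the worst case.

The upper bounds of Theorems 1 and 3 are proved in Section 5, except for the bound $n$, which comes from reading $b$ column by column. Theorem 2 is proved in Section A.3.

**Proof of the lower bound in Theorem 1.** Let $c$ be the constant in (5). If $K=1$ satisfies (5), apply Proposition 1 with the largest admissible $K\le k$.

Otherwise, either $\epsilon>c$ or $n\epsilon^{3/2}<c^{-3}$. In the second case set $\epsilon'=c^{-2}n^{-2/3}>\epsilon$. If $\epsilon'\le c$, then $K=1$ is admissible for $\epsilon'$, and Proposition 1 gives a bound of order $n$.

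In the remaining cases, $\epsilon>c$ or $\epsilon'>c$, the claimed bound is at most an absolute constant. It then suffices that one product is necessary, as the instances $\mathcal Av=v$, $b=\pm e_1e_1^T$ show. $\square$

**Proof of the lower bound in Theorem 3.** Set $K=\max\{1,\lfloor\kappa^2(\epsilon)/4\rfloor\}$, $p=\lfloor1/(2\epsilon\sqrt K)\rfloor\ge1$ and $r=Kp$. Then $K\le k$, $Kr\le n$ and $r\ge\kappa(\epsilon)/(12\epsilon)$.

Let $\mathcal A$ cut the leading $r\times r$ submatrix of $v$ into $K$ blocks of $p$ columns and stack them vertically. Let $b=\mathcal A(I_r/r)$, so that $\mathrm{Opt}=0$. If $\mathrm{Rank}\,v\le r/2$, the Eckart–Young theorem gives
$$
\|\mathcal Av-b\|\ge\frac{\|\mathcal Av-b\|_{\rm Fro}}{\sqrt p}\ge\frac{\sqrt{r/2}}{r\sqrt p}=\frac1{p\sqrt{2K}}>\epsilon.\qquad\square
$$

## 5 Multilevel Mirror Prox

### 5.1 Situation

**Lifting.** Let $\mathbf S$ be the space of symmetric $2n\times2n$ matrices, and let $\Delta=\{y\in\mathbf S:y\succeq0,\ \mathrm{Tr}\,y=1\}$. For any $2n\times2n$ matrix $y$, let $\pi y$ be twice its upper right block. On $\mathbf S$ the conjugate of $\pi$ is $\mathcal H$. Hence $\pi\Delta$ is the unit nuclear norm ball, and $\|\pi y\|_{\rm nuc}\le\|y\|_{\rm nuc}$ for $y\in\mathbf S$.

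Set $E=\mathbf S\times\mathbf S$ and $X=\Delta\times\Delta$. For $x=[x^1;x^2]$, the monotone operator associated with (1) is
$$
\Phi(x)=Sx+a,\qquad Sx=[\mathcal H(\mathcal A^*\pi x^2);\,-\mathcal H(\mathcal A\pi x^1)],\qquad a=[0;\mathcal H(b)].
$$
The mapping $S$ is skew-symmetric. For $x\in X$,
$$
\|\mathcal A\pi x^1-b\|-\mathrm{Opt}\le\max_{z\in X}\langle\Phi(x),x-z\rangle,\tag{8}
$$
since the right-hand side is the duality gap of the bilinear function $\langle\pi x^2,\mathcal A\pi x^1-b\rangle$.

**Proximal setup.** Put $\|x\|_E^2=\sum_i\|x^i\|_{\rm nuc}^2$, with conjugate norm $\|\cdot\|_*$. Then $\|Sx\|_*\le\|x\|_E$, and $X$ has diameter at most 3. Let
$$
\omega(x)=\sum_i\mathrm{Tr}(x^i\ln x^i),\qquad V_x(u)=\sum_i\mathrm{Tr}\,u^i(\ln u^i-\ln x^i),\qquad h^2(x,u)=\sum_i\big\|\sqrt{x^i}-\sqrt{u^i}\big\|_{\rm Fro}^2.
$$
The function $h$ is a metric on $X$, bounded by 2, and
$$
V_x(u)\ge h^2(x,u)\ge\tfrac14\|x-u\|_E^2.\tag{9}
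$$
For the first inequality, expand in the two eigenbases and use $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$. For the second, use $x-u=\sqrt x(\sqrt x-\sqrt u)+(\sqrt x-\sqrt u)\sqrt u$.

Let $\mathcal G(\xi)=e^\xi/\mathrm{Tr}\,e^\xi$, applied componentwise on $E$. All iterates will be *Gibbs points* $\mathcal G(\xi)$, stored through their *exponents* $\xi$. The *mean* of several Gibbs points is the Gibbs point of the average exponent. The function $\xi\mapsto V_{\mathcal G(\xi)}(u)$ is convex, so $V_{\rm mean}(u)$ is at most the average of the individual values.

**Sketches.** We never compute a Gibbs point. We use instead the following result, proved in Section A.1. In it, $\widetilde O$ hides powers of $\ln(2nR/(\theta\delta))$.

**Lemma 2.** *Let $\theta,\delta\in(0,1]$ and $R\ge1$. Let $y=\mathcal G(\xi)$ and $y'=\mathcal G(\xi')$, where $\xi,\xi'\in\mathbf S$ have norms at most $R$. A randomized procedure computes factored matrices $\widehat y,\widehat y'\in\mathbf S$ of rank $\widetilde O((1+\kappa(\theta))/\theta)$, using $\widetilde O(\sqrt R\,(1+\kappa(\theta))/\theta)$ products of $\xi,\xi'$ with vectors. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, for $\mathcal B\in\{\mathcal A\pi,\mathcal A^*\pi\}$:*

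*(a) on $\mathcal E$, one has $\widehat y\succeq0$ and $|\mathrm{Tr}\,\widehat y-1|\le\theta$;*

*(b) $\|\mathbf E[1_{\mathcal E}(\widehat y-y)]\|_{\rm nuc}\le\delta$ and $\mathbf E[1_{\mathcal E}\|\mathcal B(\widehat y-y)\|^2]\le\theta^2$;*

*(c) $\mathbf E[1_{\mathcal E}\|\mathcal B(\widehat y-\widehat y'-y+y')\|^2]\le\theta^2\|\sqrt y-\sqrt{y'}\|_{\rm Fro}^2+\delta$.*

*Claims (a) and (b) also hold for $\widehat y'$ and $y'$.*

In Section 5.3 this gives a *difference oracle* $\mathcal D_\theta$. For Gibbs points $x,x'$, the oracle returns $S(x-x')+\zeta$, where, conditionally on the past,
$$
\|\mathbf E\zeta\|_*\le\delta,\qquad\mathbf E\|\zeta\|_*^2\le\theta^2h^2(x,x')+\delta,\qquad\|\mathcal D_\theta(x,x')\|_*\le6.\tag{10}
$$
For now we take (10) as an assumption. Its last inequality keeps all exponents bounded, so all expectations below are finite.

### 5.2 Strategy

We use the accuracy $\theta=2^{-j}$ only once in $2^j$ steps. The resulting error is absorbed by a proximal term of weight $2^{-j}$.

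#### 5.2.1 One stage

Fix $\mu>0$, $\gamma=1/8$ and $T=2^J$ with $J\ge1$. A stage receives a Gibbs point $x_0$ and a vector $g_0\in E$. It works with the operator $\Psi(x)=g_0+S(x-x_0)$.

For $0\le j\le J$, cut $\{1,\dots,T\}$ into consecutive *$j$-blocks* of length $2^j$. If $t$ lies in the first $j$-block, the *anchor* $w_{j,t}$ is $x_0$. Otherwise it is the mean of the iterates $x_\tau$ over the preceding $j$-block. In particular $w_{J,t}=x_0$. Define
$$
P_t(g)=\mathop{\rm argmin}_{x\in X}\varphi_{t,g}(x),\qquad\varphi_{t,g}(x)=\gamma\langle g,x\rangle+\gamma\mu\,\omega(x)+\sum_{j=0}^J2^{-j}V_{w_{j,t}}(x).
$$
If $\xi_{j,t}$ is the exponent of $w_{j,t}$, then
$$
P_t(g)=\mathcal G\bigg(\frac{\sum_j2^{-j}\xi_{j,t}-\gamma g}{\sum_j2^{-j}+\gamma\mu}\bigg).\tag{11}
$$

Step $t=1,\dots,T$ is as follows.

1. For each $j<J$ such that $t$ opens a $j$-block, set $d_j=\mathcal D_{2^{-j}}(w_{j,t},w_{j+1,t})$. Keep the other $d_j$ unchanged.
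2. Set $g_t=g_0+\sum_{j<J}d_j$ and $z_t=P_t(g_t)$.
3. Set $g_t'=g_t+\mathcal D_1(z_t,w_{0,t})$ and $x_t=P_t(g_t')$.

The output $x^+$ of the stage is the mean of $x_1,\dots,x_T$.

**Proposition 2.** *Under (10), for every random $u\in X$, which may depend on all randomness, including future randomness,*
$$
\mathbf E\Big\{\frac1T\sum_{t=1}^T\big[\langle\Psi(z_t),z_t-u\rangle+\mu(\omega(z_t)-\omega(u))\big]+\mu V_{x^+}(u)\Big\}\le\frac{8(J+2)}T\,\mathbf EV_{x_0}(u)+4T\delta.
$$

For the proof, see Section A.2.

#### 5.2.2 Restarts

The arithmetic average of $T$ Gibbs points is too costly to convert into an explicit feasible matrix. We therefore restart the method until a single Gibbs point is accurate. Set
$$
\mu=\frac\epsilon{2\ln(2n)+3},\qquad N=\Big\lceil\log_2\frac{2\ln(2n)}{\epsilon^2}\Big\rceil,\qquad\theta_*=\frac\mu{4N},\qquad\delta=\Big(\frac{\epsilon\mu}{10NT}\Big)^2,
$$
where $T=2^J$ is the least power of two with $T\ge32(J+2)/\mu$.

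Start with $x^{(0)}=\mathcal G(0)$ and $g^{(0)}=a=\Phi(x^{(0)})$. For $i=0,\dots,N-1$, run a stage from $(x^{(i)},g^{(i)})$, call its output $x^{(i+1)}$, and set
$$
g^{(i+1)}=g^{(i)}+\mathcal D_{\theta_*}(x^{(i+1)},x^{(i)}).\tag{12}
$$

**Proposition 3.** *Under (10), the first component $y$ of $x^{(N)}$ satisfies $\mathbf E\|\mathcal A\pi y-b\|\le\mathrm{Opt}+5\epsilon$.*

**Proof.** Let $\eta_i$ be the oracle error in (12). Stage $i$ works with $\Psi_i=\Phi+\sum_{l<i}\eta_l$.

By Brouwer's theorem there is $u\in X$ with $u=\mathcal G(-\Psi_N(u)/\mu)$. By skew-symmetry of $S$,
$$
\langle\Psi_N(z),z-u\rangle+\mu(\omega(z)-\omega(u))=\mu V_u(z)\qquad\forall z\in X.
$$
This identity and (9) show that $u$ is unique and depends continuously on $\sum_l\eta_l$, so $u$ is measurable. They also give
$$
\langle\Psi_i(z),z-u\rangle+\mu(\omega(z)-\omega(u))\ge-\frac1\mu\Big\|\sum_{l=i}^{N-1}\eta_l\Big\|_*^2.\tag{13}
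$$

Put $e_i=\mathbf EV_{x^{(i)}}(u)$ and $\overline e_i=\max_{i\le l\le N}e_l$. By (9), $\mathbf Eh^2(x^{(l+1)},x^{(l)})\le2e_l+2e_{l+1}$. Therefore
$$
\mathbf E\Big\|\sum_{l=i}^{N-1}\eta_l\Big\|_*^2\le N^2(4\theta_*^2\,\overline e_i+\delta)=\frac{\mu^2}4\overline e_i+N^2\delta.
$$
Combining Proposition 2 with (13), we obtain
$$
e_{i+1}\le\tfrac14e_i+\tfrac14\overline e_i+N^2\delta/\mu^2+4T\delta/\mu\le\tfrac12\overline e_i+\epsilon^2.
$$
The sequence $\overline e_i$ is nonincreasing, so $\overline e_{i+1}\le\frac12\overline e_i+\epsilon^2$. In particular $\overline e_0\le\max\{e_0,2\epsilon^2\}\le2\ln(2n)$, and then $e_N\le3\epsilon^2$. By (9), $\mathbf E\|x^{(N)}-u\|_E\le4\epsilon$.

Finally, $u$ minimizes $\langle\Psi_N(u),\cdot\rangle+\mu\omega$ on $X$. Hence
$$
\mathbf E\max_{z\in X}\langle\Phi(u),u-z\rangle\le2\mu\ln(2n)+3\,\mathbf E\Big\|\sum_l\eta_l\Big\|_*\le2\mu\ln(2n)+3N\sqrt{4\theta_*^2+\delta}\le\epsilon.
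$$
Now apply (8) to $u$, and note that the objective of (1) is 1-Lipschitz in the nuclear norm. $\square$

### 5.3 Complexity analysis

We now prove the upper bounds in Theorems 1 and 3.

**The oracle.** Put $R=(8+6(N+J))/\mu$. To compute $\mathcal D_\theta(x,x')$, apply Lemma 2 with parameters $(\theta,\delta/3,R)$ to each of the two components, and return $S(\widehat x-\widehat x')$.

For the analysis, consider an *idealized run*, in which a pair of sketches is replaced by the exact matrices whenever its event $\mathcal E$ fails. As long as the exponents have norms at most $R$, Lemma 2 gives (10) for this run. In turn, (10) bounds every $g_t$ and $g_t'$ by $2+6(N+J+1)=\mu R$. By (11), every exponent is a convex combination of $0$ and of vectors $-g_t/\mu$ and $-g_t'/\mu$. By induction, the bound $R$ and relation (10) hold throughout the idealized run.

**The output.** Apply Lemma 2 once more, with $\theta=\epsilon$, to the first component $y$ of $x^{(N)}$, and return $v=\pi\widehat y/\mathrm{Tr}\,\widehat y$. In the idealized run $v$ is feasible, and $\|v-\pi\widehat y\|_{\rm nuc}\le\epsilon$. By Proposition 3 and Lemma 2(b), its expected inaccuracy is at most $7\epsilon$.

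The actual and idealized runs differ with probability at most $5NT\delta\le1/20$. By Markov's inequality, the actual output is a $35\epsilon$-solution with probability at least $3/4$. Its rank is $\widetilde O((1+\kappa(\epsilon))/\epsilon)$. Rescaling $\epsilon$ gives the upper bound in Theorem 3.

**The number of products.** We have $N,J=\widetilde O(1)$ and $T,R,1/\theta_*=\widetilde O(1/\epsilon)$. Every accuracy $\theta$ that we use satisfies $1/\theta\le\widetilde O(1/\epsilon)$. Since $\min\{\theta^{-1},(n\theta)^{1/3}\}\le n^{1/4}$, it follows that $1+\kappa(\theta)\le\widetilde O(\overline\kappa(\epsilon))$.

The sum of $1/\theta$ over all calls is $N((J+1)T+1/\theta_*)+1/\epsilon=\widetilde O(1/\epsilon)$. The total number of products of exponents with vectors is therefore
$$
\widetilde O\big(\sqrt R\;\overline\kappa(\epsilon)/\epsilon\big)=\widetilde O\big(\overline\kappa(\epsilon)\epsilon^{-3/2}\big).
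$$
Each exponent is a known multiple of $a$ plus a known matrix, so each such product costs at most two products with $b$ or $b^T$. This completes the proof of Theorem 1. $\square$

Besides these products and the accompanying vector operations, the method forms $\widetilde O(1/\epsilon)$ linear combinations of stored matrices. It evaluates $\mathcal A$ and $\mathcal A^*$ at $\widetilde O(\overline\kappa(\epsilon)/\epsilon)$ rank-one matrices, and it orthogonalizes the factors of the sketches.

## 6 Illustration

**The test problems of [JN].** These have $k=2$. For every fixed $k$ and all $n,\epsilon$, Theorem 1 says that the complexity is $\min\{n,\epsilon^{-3/2}\}$ up to logarithmic factors. In large dimension, the guarantee $\epsilon^{-5/2}\ln n$ can thus be improved by a factor of about $1/\epsilon$, and no further.

With dense data, the algorithm uses $\widetilde O(n^2\epsilon^{-3/2}+n\epsilon^{-2})$ arithmetic operations. The second term comes from orthogonalization. We do not count the one-time computation of the scalar polynomial in Section A.1. These are worst-case estimates; we have not tested the algorithm numerically.

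**Entrywise sampling.** Let $\mathcal Av=\Omega\circ v$ be the entrywise product with a matrix satisfying $|\Omega_{ij}|\le1$. Writing this mapping in the form (2) may take $n$ terms. Nevertheless, our upper bounds hold for it with $k=1$.

Indeed, $k$ enters their proofs only through the last bound in (17) below. Here $\mathcal A^*(ue_j^T)=(u\circ\Omega e_j)e_j^T$, so for a unit vector $u$,
$$
\sum_j\|U_1^T\mathcal A^*(ue_j^T)U_2\|_{\rm Fro}^2\le\|U_1\|^2\sum_j\|U_2^Te_j\|^2=\|U_1\|^2\|U_2\|_{\rm Fro}^2.
$$
The conjugate and transposed mappings are of the same type. Hence, for every sampling pattern, $\widetilde O(\epsilon^{-3/2})$ products yield an $\epsilon$-solution of rank $\widetilde O(1/\epsilon)$ with probability at least $3/4$.

**The remaining range.** When $\epsilon^{-3/2}<n<\epsilon^{-4}$ and $k>(n\epsilon)^{2/3}$, the two bounds of Theorem 1 may differ by a factor of up to $(n\epsilon^4)^{-1/12}$, apart from logarithms. We do not know the exact complexity there.

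## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\vartheta=c\theta$, $\eta=c(\theta\delta/n)^4$ and $\ell=\lceil\ln(n/\eta)\rceil$, where $c$ is a small absolute constant. The even integer $p\ge8\ell$ will be chosen in step 3⁰. Primed quantities are built from $\xi'$ as the unprimed ones are built from $\xi$, using the same Gaussian matrices.

**1⁰. Square roots.** Apply $O(1)\sqrt R\,\ell$ Lanczos steps to $\xi+2RI$. With probability at least $1-\eta$, this gives $\widehat\lambda\in[\lambda_{\max}(\xi)-1,\lambda_{\max}(\xi)]$. The matrix $\Xi=((\widehat\lambda+1)I-\xi)/2$ then has spectrum in $[0,2R]$, and $\|e^{-\Xi}\|_{\rm Fro}\ge e^{-1/2}$.

By [SV, Theorem 4.1], some polynomial $f$ of degree $O(1)\sqrt R\,\ell$ approximates $e^{-t}$ on $[0,2R]$ within $\eta/(10n)$. Thus $\psi=f(\Xi)/\|f(\Xi)\|_{\rm Fro}$ satisfies
$$
\|\psi-\sqrt y\|_{\rm Fro}\le\eta,\qquad\|\psi^2-y\|_{\rm nuc}\le2\eta.\tag{14}
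$$
We cannot compute the normalizing factor. However, the output defined in step 4⁰ does not change when $\psi$ and $\psi'$ are separately rescaled, so the procedure uses $f(\Xi)$ and $f(\Xi')$ in their place.

**2⁰. Deflation.** Draw a $2n\times p$ Gaussian matrix $G$. Let $P$ be the orthoprojector onto the span of the columns of $\psi G$ and $\psi'G$, and let $Q=I-P$. For each $B\in\{\psi,\psi',\psi-\psi'\}$, the range of $P$ contains the range of $BG$.

The range finder bound [HMT, Corollary 10.9], with target rank and oversampling both equal to $p/2$, shows that with probability at least $1-18e^{-p/2}$,
$$
\|BQ\|=\|QB\|\le O(1)\|B\|_{\rm Fro}/\sqrt p\quad\text{for all three }B.\tag{15}
$$
If $p\ge2n$, the left-hand side vanishes almost surely. We now condition on the success of steps 1⁰ and 2⁰.

**3⁰. Two estimates.** Let
$$
\Gamma=P+\frac1p\sum_{s=1}^pQg_sg_s^TQ
$$
with fresh standard Gaussian vectors $g_s$, so that $\mathbf E\Gamma=I$. We claim that for a suitable $p=\widetilde O((1+\kappa(\theta))/\theta)$ and all $B_1,B_2\in\{\psi,\psi',\psi-\psi'\}$,
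$$
\begin{aligned}
&(a)\quad|\mathrm{Tr}\,B_1(\Gamma-I)B_2|\le\vartheta\|B_1\|_{\rm Fro}\|B_2\|_{\rm Fro}\ \text{ with probability}\ge1-2\eta,\\
&(b)\quad\big(\mathbf E\|\mathcal B(B_1(\Gamma-I)B_2)\|^2\big)^{1/2}\le\vartheta\|B_1\|_{\rm Fro}\|B_2\|_{\rm Fro}.
\end{aligned}\tag{16}
$$
The bound in (a) also holds in root mean square. By homogeneity, assume $\|B_i\|_{\rm Fro}=1$.

The trace in (a) is an average of $p$ independent centered Gaussian quadratic forms. Their matrix $QB_2B_1Q$ has Frobenius norm at most $O(1)/\sqrt p$ by (15). The root mean square of the trace is therefore at most $O(1)/p$. By the Hanson–Wright inequality, its modulus exceeds $O(1)\ell/p$ with probability at most $2e^{-\ell}$.

For (b), take $\mathcal B=\mathcal A\pi$. The other case is identical, since $\mathcal A^*$ is also nonexpansive and of the form (2). Let $U_1$ be the upper half of $B_1Q$ and $U_2$ the lower half of $B_2Q$. The matrix in (b) equals $\frac2p\sum_sY_s$, where
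$$
Y_s=\mathcal A\big(U_1(g_sg_s^T-I)U_2^T\big).
$$
For a unit vector $u$, set $\Theta_j=\mathcal A^*(ue_j^T)$. Then $u^TY_se_j=\langle U_1^T\Theta_jU_2,\ g_sg_s^T-I\rangle$, and so $u^T\mathbf E[Y_sY_s^T]u\le2\Sigma$, where
$$
\Sigma:=\sum_{j=1}^n\|U_1^T\Theta_jU_2\|_{\rm Fro}^2\le\min\big\{\|U_1\|_{\rm Fro}^2\|U_2\|_{\rm Fro}^2,\ \ n\|U_1\|^2\|U_2\|^2,\ \ k\|U_1\|^2\|U_2\|_{\rm Fro}^2\big\}.\tag{17}
$$
The three bounds are obtained as follows.

* We have $\Sigma=\sum_{x,z}\|u^T\mathcal A(xz^T)\|^2$, where $x$ and $z$ run through the columns of $U_1$ and $U_2$. Each term is at most $\|x\|^2\|z\|^2$.
* We have $\|\Theta_j\|_{\rm Fro}\le1$ for every $j$.
* By (2), the columns of all the $\Theta_j$ lie in the span of the $k$ vectors $A_i^Tu$. If $\Pi$ is the orthoprojector onto this span, then $\Sigma\le\|U_1\|^2\sum_j\|\Pi\Theta_jU_2\|_{\rm Fro}^2$. Now apply the first bound with $\Pi$ in place of $U_1$.

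By (15) and (17),
$$
\|\mathbf EY_sY_s^T\|\le\nu:=O(1)\min\{1,\ n/p^2,\ k/p\}.
$$
The same argument for the mapping $v\mapsto(\mathcal Av^T)^T$ gives $\|\mathbf EY_s^TY_s\|\le\nu$. Also $\|Y_s\|\le\|U_1g_s\|\|U_2g_s\|+1$, whence $\mathbf E\max_s\|Y_s\|^2\le O(1)\ln^2(2p)$. The second moment inequality for sums of independent centered matrices [T, Theorem I] gives
$$
\Big(\mathbf E\Big\|\sum_sY_s\Big\|^2\Big)^{1/2}\le O(1)\Big[\sqrt{p\nu\ln(2n)}+\ln(2n)\big(\mathbf E\max_s\|Y_s\|^2\big)^{1/2}\Big].
$$
Up to logarithmic factors, the left-hand side of (16.b) is thus at most
$$
\min\{p^{-1/2},\ \sqrt n\,p^{-3/2},\ \sqrt k\,p^{-1}\}+p^{-1}.
$$
This proves (16) with $p$ of the stated order.

**4⁰. Normalization.** Dividing a sketch by its own trace would introduce too much bias. We use the standard product series for estimating a reciprocal [B]. Draw independent copies $\Gamma_0,\dots,\Gamma_{\ell+1}$ of $\Gamma$, and set
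$$
\tau_i=\mathrm{Tr}(\psi\Gamma_i\psi),\qquad\rho=\frac1{\tau_0}\sum_{i=0}^\ell\prod_{l=1}^i\Big(1-\frac{\tau_l}{\tau_0}\Big),\qquad\widehat y=\rho\,\psi\Gamma_{\ell+1}\psi.
$$
The rank of $\widehat y$ is at most $3p$. Computing it takes $O(1)\ell p$ products with $f(\Xi)$ and $f(\Xi')$, as required.

Put $\widetilde h=\|\psi-\psi'\|_{\rm Fro}$ and $D_i=\psi(\Gamma_i-I)\psi$. Then $\tau_i=1+\mathrm{Tr}\,D_i$, and
$$
D_i-D_i'=(\psi-\psi')(\Gamma_i-I)\psi+\psi'(\Gamma_i-I)(\psi-\psi').\tag{18}
$$
Let $\mathcal E$ be the event that steps 1⁰ and 2⁰ succeed and that, for all $i$,
$$
|\tau_i-1|\le\vartheta,\qquad|\tau_i'-1|\le\vartheta,\qquad|\tau_i-\tau_i'|\le2\vartheta\widetilde h.
$$
By (16.a) and (18), the event $\mathcal E$ fails with probability at most $O(1)\ell\eta\le\delta$.

On the cube $\max_i|\tau_i-1|\le0.1$, the $i$-th term of $\rho$ has Lipschitz constant $O(1)(i+1)4^{-i}$ in the uniform norm. At the center of the cube, $\rho=1$. Therefore, on $\mathcal E$,
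$$
|\rho-1|,\ |\rho'-1|\le O(1)\vartheta,\qquad|\rho-\rho'|\le O(1)\vartheta\widetilde h.
$$
This gives claim (a). Writing $D=D_{\ell+1}$, we have
$$
\widehat y-\psi^2=(\rho-1)\psi^2+\rho D,
$$
$$
(\widehat y-\psi^2)-(\widehat y'-\psi'^2)=(\rho-\rho')\psi\Gamma_{\ell+1}\psi+(\rho'-1)(\psi^2-\psi'^2)+\rho'(D-D').
$$
On $\mathcal E$, we have $\|\psi\Gamma_{\ell+1}\psi\|_{\rm nuc}\le2$ and $\|\psi^2-\psi'^2\|_{\rm nuc}\le2\widetilde h$. Together with (14), (16.b) and (18), these identities give claim (c) and the second part of claim (b).

**5⁰. Bias.** Condition on successful outcomes of steps 1⁰ and 2⁰, and on $\Gamma_0$ with $|\tau_0-1|\le\vartheta$. By independence,
$$
\mathbf E\widehat y=\big(1-(1-1/\tau_0)^{\ell+1}\big)\psi^2.
$$
Also $\mathbf E(1-\tau_l/\tau_0)^2\le1/4$, so $\mathbf E\rho^2\le O(1)$ and $\mathbf E\|\widehat y\|_{\rm nuc}^2\le O(1)$.

The event on which we have conditioned contains $\mathcal E$. By the Cauchy–Schwarz inequality, restricting further to $\mathcal E$ changes the overall expectation by at most $O(1)\sqrt{\ell\eta}$. Hence
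$$
\|\mathbf E[1_{\mathcal E}(\widehat y-y)]\|_{\rm nuc}\le2\eta+9^{-\ell}+O(1)\sqrt{\ell\eta}\le\delta.\qquad\square
$$

### A.2 Proof of Proposition 2

**1⁰. The proximal inequality.** Put $\lambda=\sum_j2^{-j}+\gamma\mu\ge1$. The function $\varphi_{t,g}$ is $\lambda\omega$ plus an affine function, so on $X$,
$$
\varphi_{t,g}(u)=\varphi_{t,g}(P_t(g))+\lambda V_{P_t(g)}(u).
$$
Using this for $g_t'$ and then for $g_t$, we get
$$
\begin{aligned}
\varphi_{t,g_t'}(u)-\lambda V_{x_t}(u)&=\varphi_{t,g_t'}(z_t)+\gamma\langle g_t'-g_t,x_t-z_t\rangle+\lambda V_{z_t}(x_t)\\
&\ge\varphi_{t,g_t'}(z_t)-\gamma^2\|g_t'-g_t\|_*^2\qquad\text{[by (9)].}
\end{aligned}
$$
Since the anchors are means, summing over the $j$-blocks gives, for each $j$,
$$
\sum_t2^{-j}[V_{w_{j,t}}(u)-V_{x_t}(u)]\le V_{x_0}(u).
$$
Set $\mathcal R=\sum_t\sum_{j=0}^J2^{-j}h^2(w_{j,t},z_t)$. The last two displays and (9) imply
$$
\begin{aligned}
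&\gamma\sum_t\big[\langle g_t',z_t-u\rangle+\mu(\omega(z_t)-\omega(u))+\mu V_{x_t}(u)\big]\\
&\qquad\le(J+1)V_{x_0}(u)-\mathcal R+\gamma^2\sum_t\|g_t'-g_t\|_*^2.
\end{aligned}\tag{19}
$$
By (9) and (10),
$$
\mathbf E\sum_t\|g_t'-g_t\|_*^2\le10\,\mathbf E\mathcal R+2T\delta.\tag{20}
$$

**2⁰. The size of the errors.** Number the oracle calls of the stage in chronological order. Call $i$ has arguments $(y_i,y_i')$ and error $\zeta_i$. Its answer is used on a set $I_i$ of $m_i$ steps, and its accuracy is $\theta=1/m_i$. By telescoping,
$$
g_t'=\Psi(z_t)+\sum_{i:\,t\in I_i}\zeta_i.
$$
For a call made in item 1 at level $j$, both anchors are constant on $I_i$. Hence
$$
h^2(y_i,y_i')\le2^{-j}\sum_{t\in I_i}\big[2h^2(w_{j,t},z_t)+2h^2(w_{j+1,t},z_t)\big].
$$
These quantities sum to at most $6\mathcal R$. The calls made in item 3 add at most $\mathcal R$. Since $\sum_im_i^2=T^2$, relation (10) gives
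$$
\mathbf E\sum_im_i^2\|\zeta_i\|_*^2\le7\,\mathbf E\mathcal R+T^2\delta.\tag{21}
$$

**3⁰. The effect of the errors.** As in [NJLS], introduce an auxiliary sequence
$$
\widetilde u_1=x_0,\qquad\widetilde u_{i+1}=\mathop{\rm argmin}_{x\in X}\{V_{\widetilde u_i}(x)-\gamma m_i\langle\zeta_i,x\rangle\}.
$$
Split $u-z_t=(u-\widetilde u_i)+(\widetilde u_i-y_i)+(y_i-z_t)$. The three parts satisfy
$$
\begin{aligned}
\gamma m_i\langle\zeta_i,u-\widetilde u_i\rangle&\le V_{\widetilde u_i}(u)-V_{\widetilde u_{i+1}}(u)+\gamma^2m_i^2\|\zeta_i\|_*^2&&\text{[prox identity and (9)]},\\
\mathbf E\langle\zeta_i,\widetilde u_i-y_i\rangle&\le3\delta&&\text{[both points precede the call]},\\
\gamma\langle\zeta_i,y_i-z_t\rangle&\le\frac{h^2(y_i,z_t)}{2m_i}+2\gamma^2m_i\|\zeta_i\|_*^2&&\text{[by (9)]}.
\end{aligned}
$$
For the calls of item 3 we have $y_i=z_t$. Summing, and using (21) and $\sum_im_i=(J+1)T$, we get
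$$
\begin{aligned}
&\gamma\,\mathbf E\sum_t\langle\Psi(z_t)-g_t',z_t-u\rangle\\
&\qquad\le\mathbf EV_{x_0}(u)+(\tfrac12+21\gamma^2)\,\mathbf E\mathcal R+3\gamma^2T^2\delta+3\gamma(J+1)T\delta.
\end{aligned}
$$
Add this to the expectation of (19) and use (20). The coefficient of $\mathbf E\mathcal R$ is $-\frac12+31\gamma^2<0$. Since $J+1\le T$, the terms containing $\delta$ sum to at most $4\gamma T^2\delta$. It remains to divide by $\gamma T$ and to use $V_{x^+}(u)\le\frac1T\sum_tV_{x_t}(u)$. $\square$

### A.3 Proof of Theorem 2

**1⁰. Upper bound.** Run $N$ steps of the basic scheme with constant stepsizes, using the representation and Euclidean setup of [JN, Section 6]. There the $\omega$-size of the dual domain is $\sqrt2$. The dual vector fields are bounded by $2\sqrt2$, whatever feasible points the LMO returns. By [JN, Theorem 2, Proposition 1 and Corollary 1], the inaccuracy of the result is at most $4/\sqrt N$ plus the average error of the LMO answers.

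The matrices passed to the LMO have spectral norms at most 3. Applying $O(1)\epsilon^{-1/2}\ln n$ Lanczos steps to their Gram matrices makes the expected error of each answer at most $\epsilon/8$. Take $N=\lceil(32/\epsilon)^2\rceil$ and use Markov's inequality.

**2⁰. The result of [SER].** Let $g\le1/50$, $r\ge1$ and $m\ge(r/g)^{O(1)}$. Define $\lambda>1$ by $\lambda+\lambda^{-1}=2/(1-g)$, and let
$$
b=(W+\lambda UU^T)/(\lambda+\lambda^{-1}).
$$
Here $W$ is an $m\times m$ GOE matrix with off-diagonal variance $1/m$, and $U$ is an independent, uniformly distributed $m\times r$ matrix with orthonormal columns. We use two facts.

* **(i)** With probability at least $0.99$, the $r$ largest eigenvalues of $b$ lie in $[1-g^2,1+g^2]$, and all others have modulus at most $1-g/2$.
* **(ii)** An algorithm making at most $c\,rg^{-1/2}\ln m$ products has probability at most $0.1$ of finding an $m\times r$ matrix $\widehat U$ with orthonormal columns and $\mathrm{Tr}(\widehat U^T|b|\widehat U)\ge(1-g/12)\sum_{i\le r}\sigma_i(b)$.

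Fact (ii) is [SER, Theorems 1 and 2.2]. For (i), [SER, Proposition 2.1] with $\gamma=g^2$ gives, with high probability,
$$
\lambda_1(b)\le1+g^2,\qquad\lambda_r(b)\ge\tfrac{1-g}2\|W\|+(1-g^2)g.
$$
Combine this with eigenvalue interlacing and with the bound $\|W\|\ge2-g^2$, which holds with high probability for $m\ge g^{-O(1)}$ [LR].

**3⁰. Reduction.** Take $g=8\epsilon$, $r=\lfloor4/g^2\rfloor$ and $m=\lfloor\sqrt n\rfloor$. Let $\mathcal A$ rearrange the first $m^2$ entries of the first column of $v$ into an $m\times m$ matrix. This mapping is nonexpansive, has the form (2) with $m$ terms, and maps the feasible set onto the unit Frobenius ball.

Assume the event in (i), and let $P$ project onto the top $r$-dimensional eigenspace $\mathcal U$ of $b$. The choice $\mathcal Av=\frac g2P$ shows that $\mathrm{Opt}\le1-g/2+g^2$. Thus, for an $\epsilon$-solution $v$, the matrix $M=\mathcal Av$ satisfies
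$$
u^TMu\ge3g/8-2g^2\ge g/4\qquad\text{for all unit }u\in\mathcal U.
$$
Let $\mathcal V$ be spanned by the right singular vectors of $M$ with singular values above $g/8$, and let $\Pi$ project onto $\mathcal V$. Then $\dim\mathcal V\le64/g^2$. For unit $u\in\mathcal U$ we have $g/4\le\|Mu\|\le\|\Pi u\|+g/8$. Hence $\Pi\mathcal U$ has dimension $r$, and each $z\in\Pi\mathcal U$ satisfies $\|Pz\|\ge\frac g8\|z\|$.

Take a Chebyshev polynomial $f$ of degree $O(1)g^{-1/2}\ln(1/g)$ with $|f|\le1$ on $[-1+g/2,1-g/2]$ and $f\ge8/g^2$ on $[1-g^2,\infty)$. Every nonzero vector in $f(b)\Pi\mathcal U$ makes with $\mathcal U$ an angle whose tangent is at most $g$. Its Rayleigh quotient is therefore at least $1-3g^2$. Consequently, the top $r$ Ritz vectors of $b$ on $f(b)\mathcal V$ form a matrix $\widehat U$ with
$$
\mathrm{Tr}(\widehat U^T|b|\widehat U)\ge r(1-3g^2)\ge(1-g/12)\,r(1+g^2),
$$
which meets the requirement in (ii).

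Computing $\widehat U$ from $v$ takes $O(1)\,rg^{-1/2}\ln(1/g)$ products. For $n\ge\epsilon^{-C}$ with $C$ large, this is less than half of the budget in (ii). The combined procedure succeeds with probability at least $0.74$. So finding $v$ must take at least the other half of the budget, which is of order $\epsilon^{-5/2}\ln n$. $\square$

## References

[AL] Z. Allen-Zhu, Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. ICML, 2017.

[AM] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[B] T. Booth. Unbiased Monte Carlo estimation of the reciprocal of an integral. *Nucl. Sci. Eng.* 156, 2007.

[BBN] M. Baes, M. Bürgisser, A. Nemirovski. A randomized Mirror-Prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.* 23, 2013.

[BHSW] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

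[C+] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[CDST] Y. Carmon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.

[CJST] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[DEM] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[DS] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[GS] K.-H. Giang-Tran, S. Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275.

[HMT] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[J] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

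[JN] A. Juditsky, A. Nemirovski. Solving variational inequalities with monotone operators on domains given by Linear Minimization Oracles. arXiv:1312.1073.

[KOS] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[KW] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.

[L] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[LR] M. Ledoux, B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.* 15, 2010.

[M] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[MMMW] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[N] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.

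[NJLS] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.

[SER] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018; numbering as in arXiv:1804.01221.

[SV] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[SZ] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

[T] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

[vR] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.

[WZZ] D. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS, 2022.

[Z+] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

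[ZXG] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
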